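\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Len}{\operatorname{Len}}
\newcommand{\tv}{\operatorname{tv}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{Graphon estimation via tour segments and fused lasso denoising: the trade-off between computation and accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Once the $n$ nodes of a network are put in the right order, the fused lasso estimates a graphon of variation $V$ with mean squared error about $V/n$. We ask how much of this accuracy survives when the order is unknown and the running time is limited to $n^{O(t)}$. We construct an estimator whose error is, up to a factor $n^{o(1)}$,
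\[
\frac Vn+\min\Big\{\frac1t,\ \frac1{\sqrt{nt}}+\frac{\sqrt V}{n^{3/4}}\Big\}.
\]
We prove a matching lower bound for all polynomial estimators whose monomials have pathwidth at most $t$. This class contains the polynomials of degree $t$ and all sums of functions of $t$ rows of the adjacency matrix. For bounded $V$, the error falls from $n^{-1/2}$ to $n^{-3/4}$ as $t$ grows to $n^{1/2}$, stays there until $t=n^{3/4}$, and only then falls to $1/n$. For $V=n^{1-\alpha}$, the budget $t$ needed for the minimax exponent jumps from $n^{o(1)}$ to $n^{\alpha}$ when $\alpha$ crosses $1/2$.
\end{abstract}

\section{Introduction}

Consider a network on $n$ nodes whose adjacency matrix $A$ is symmetric, has zero diagonal, and is generated by
\begin{equation}\label{eq:model}
\begin{array}{lll}
\xi_1,\dots,\xi_n&\sim&U[0,1],\quad\text{independently},\\
\theta^*_{ij}&=&f_0(\xi_i,\xi_j)\ \text{ for } i\ne j,\qquad\theta^*_{ii}=0,\\
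A_{ij}\mid\xi&\sim&\text{Bernoulli}(\theta^*_{ij}),\quad\text{independently for } i<j.
\end{array}
\end{equation}
The graphon $f_0:[0,1]^2\to[0,1]$ is symmetric and may change with $n$. An estimator $\hat\theta$ sees only $A$, and its risk is $R(\hat\theta,f_0)=n^{-2}\,\E\|\hat\theta-\theta^*\|_F^2$.

\citet{pc} proposed to order the nodes with a traveling salesman heuristic and then denoise $A$ with the 2D fused lasso. The quantity behind this proposal is the length of the shortest tour through the rows of a matrix,
\[
\Len(\Phi)=\min_{\pi}\sum_{i}\|\Phi_{\pi(i)}-\Phi_{\pi(i+1)}\|_1 ,
\]
where $\pi$ ranges over the orderings of the rows. Let $\cF(V)$ be the class of graphons whose sections $f_0(\cdot,y)$ all have total variation at most $V$. Sorting the $\xi_i$ shows that $\Len(\theta^*)\le(V+2)n$ on this class.

If a shortest tour were known, the fused lasso would have risk $V/n$ up to logarithms \citep{hr}. A search over all $n!$ tours does as well. Fast methods are far behind: for bounded $V$, none is known to improve on $n^{-1/2}$. This paper studies what lies in between, namely how much accuracy is bought by a given amount of computation spent on the tour.

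\subsection{Summary of results}

The answer is expressed by the rate
\begin{equation}\label{eq:rate}
r_n(V,t)=\frac Vn+\min\Big\{\frac1t,\ \frac1{\sqrt{nt}}+\frac{\sqrt V}{n^{3/4}}\Big\}.
\end{equation}
\begin{enumerate}
\item For every budget $t\le n$ above a threshold of size $n^{o(1)}$, one estimator runs in time $n^{O(t)}$ and has risk at most $n^{o(1)}r_n(V,t)$ on $\cF(V)$, simultaneously for all $V\ge1$ (Theorem \ref{thm:upper}). It only needs $\theta^*$ to be close to a matrix with a short tour.

\item Every polynomial estimator of pathwidth at most $t$ has worst-case risk at least $c\,r_n(V,t)/\sqrt{\log n}$ on $\cF(V)$, for all $1\le V,t\le n$ (Theorem \ref{thm:lower}). Such estimators can have degree of order $nt$, so this is stronger than a lower bound for degree $t$.

\item Write $V=n^{1-\alpha}$ and $t=n^\tau$. If $\alpha\le1/2$, then $r_n\asymp n^{-\alpha}$, the minimax rate, for every $\tau$. If $1/2<\alpha\le1$, then
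\begin{equation}\label{eq:phases}
r_n\asymp
\begin{cases}
n^{-(1+\tau)/2}, & 0\le\tau\le\alpha-\frac12,\\
n^{-(1+2\alpha)/4}, & \alpha-\frac12\le\tau\le\frac{1+2\alpha}4,\\
n^{-\tau}, & \frac{1+2\alpha}4\le\tau\le\alpha,\\
n^{-\alpha}, & \alpha\le\tau\le1.
\end{cases}
\end{equation}
The second line is a plateau, on which a larger budget does not improve the exponent.
\end{enumerate}

The lower bound is unconditional, but it concerns a restricted class of estimators. Like a low-degree bound, it is evidence about general algorithms and not a proof about them.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, and $X_i$ for row $i$ of a matrix $X$. The Euclidean or Frobenius norm is $\|\cdot\|$. A \emph{segment} is an ordered tuple $S$ of $s$ distinct indices. The matrix $X_S$ consists of the rows in $S$, in that order, and $X_{S,T}$ is its restriction to the columns in a segment $T$. For a matrix $B$ with $s$ rows,
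\[
\tv(B)=\sum_{a=1}^{s-1}\|B_a-B_{a+1}\|_1 .
\]
The centering matrix is $J=I_s-\mathbf 1\mathbf 1^\top/s$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Throughout, $n$ exceeds an absolute constant and $t$ is an integer.

\subsection{Previous work}

Ordering followed by total variation denoising goes back to \citet{ca}, who sort by degree. \citet{pc} build the order with the nearest neighbor algorithm and a version of the distance of \citet{zlz}. Up to logarithms, they obtain the rate $n^{-\alpha/2}$ under a tour condition corresponding to $V=n^{1-\alpha}$ with $\alpha\le1/2$, and they leave larger $\alpha$ open. They also obtain $n^{-1/2}$ for bounded $V$ under conditions on the degree function. \citet{wps} reach $n^{-1/2}$ under conditions on a vertex metric, and identify the error of that metric as the obstacle to faster rates.

Two general methods also apply to $\cF(V)$, because cutting a shortest tour into $k$ pieces gives a block approximation with mean squared error $O(V/k)$. Singular value thresholding \citep{chatterjee,xu} then has risk $O(\sqrt{V/n})$. The oracle inequality for block model least squares \citep{glz,ktv}, which takes exponential time, gives $O((V/n)^{2/3})$. For bounded $V$, the plateau in \eqref{eq:phases} already lies below both rates.

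Low-degree lower bounds for estimation were introduced by \citet{schramm}. For $k\le\sqrt n$ blocks, \citet{lg} proved that estimators of degree $D$ have risk at least $ck/(nD^4)$. Their hard instances have bounded variation, so the endpoint $n^{-1/2}$ of our curve for bounded $V$ follows from known results. \citet{cmsw} reached degree $n^\delta$ for some $\delta>0$. For a single planted signal, subexponential algorithms were given by \citet{dkwb} and \citet{hsv}, and \citet{sw} found the matching degree for a planted submatrix. Our lower bound $(nt)^{-1/2}$ is a version of that last result with many communities and bounded width. We know of no earlier determination of the curve \eqref{eq:rate}.

Several ingredients are borrowed. Node potentials do not affect the optimal tour, a fact exploited by \citet{hk}. Our harmonic-sum bound for a greedy construction is in the spirit of \citet{rsl}. Reordering the data at each level of a Haar transform appears in \citet{rec}. Conditioning on a good event in a low-degree calculation appears, for instance, in \citet{fp}.

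\section{General approach}\label{sec:approach}

The nearest neighbor algorithm compares two rows at a time. We instead score $s$ consecutive stops of a tour at once, using the fused lasso objective as the score. After adding isolated nodes we may assume that $n$ is a power of two. The length $s\ge2$ is also a power of two, and $C_0$ denotes a large absolute constant.

\subsection{Segment construction}\label{sec:segments}

Let $X$ be a symmetric $N\times N$ matrix, where $s$ divides $N$. The cost of a segment $S$ is
\begin{equation}\label{eq:cost}
\hat c(S)=\min_{F\in\mathbb R^{s\times N}}\ \|JX_S-F\|^2+\lambda\tv(F),\qquad\lambda=C_0\sqrt{s\log n}.
\end{equation}
Let $\hat F_S$ be the minimizer. Its columns sum to zero, since replacing $F$ by $JF$ preserves $\tv(F)$ and can only improve the fit.

We partition $[N]$ into segments as follows. Start with $\mathcal R=[N]$, and repeat these steps until $\mathcal R$ is empty.
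\begin{enumerate}
\item Consider the probability distributions on segments in $\mathcal R$ that include each node of $\mathcal R$ with probability $s/|\mathcal R|$. Find one that minimizes the expected cost.
\item Draw a segment from this distribution and remove its nodes from $\mathcal R$.
\end{enumerate}
The constraint in the first step removes a bias. Each row adds to $\hat c(S)$ an amount that depends on its unknown noise level. When all rows are equally likely to be drawn, these amounts do not affect the minimization.

\subsection{Class of estimators}

\paragraph{Segment estimator.}
Define a map $\Psi$ recursively. If $N\le s$, put $\Psi(X)=X$. Otherwise partition $[N]$ as above. Let $U\in\mathbb R^{N\times(N/s)}$ have columns $\mathbf 1_S/\sqrt s$, and let $\hat F\in\mathbb R^{N\times N}$ have rows $\hat F_S$ on each chosen segment $S$. Put
\begin{equation}\label{eq:recursion}
\Psi(X)=U\,\Psi(U^\top XU)\,U^\top+\hat F+UU^\top\hat F^\top .
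\end{equation}
The last two terms estimate the variation inside the segments. The first treats each segment as one node of a smaller network. The estimator $\hat\theta^{\rm seg}_s$ is $\Psi(A)$, truncated to $[0,1]$.

\paragraph{Tile estimator.}
A \emph{tile} is a pair $(S,T)$ of segments of $[n]$, which may overlap. Its cost is
\[
\hat c(S,T)=\min_{B\in\mathbb R^{s\times s}}\ \|A_{S,T}-B\|^2+C_0\log n\,\big(\tv(B)+\tv(B^\top)\big),
\]
with minimizer $\hat B^{S,T}$ indexed by $S\times T$. Choose weights $w_{S,T}\ge0$ that minimize $\sum w_{S,T}\,\hat c(S,T)$ subject to
\begin{equation}\label{eq:cover}
\sum_{S\ni i,\ T\ni j}w_{S,T}=1\qquad\text{for all } i,j\in[n].
\end{equation}
Entry $(i,j)$ of $\hat\theta^{\rm tile}_s$ is $\sum_{S\ni i,\,T\ni j}w_{S,T}\hat B^{S,T}_{ij}$, truncated to $[0,1]$.

\paragraph{Computational cost.}
Each cost is a convex quadratic program of polynomial size. Both estimators solve at most $n$ linear programs, each with at most $n^{2s}$ variables. They therefore run in time $n^{O(s)}$.

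\subsection{Choice of segment length}\label{sec:cv}

Given a budget $t$, the candidates are $\hat\theta^{\rm tile}_s$ for $s\le t$ and $\hat\theta^{\rm seg}_s$ for $s\le\min(t,\sqrt n)$. Assign each pair $i<j$ to one of two folds by a fair coin. Set the entries of $A$ in the first fold to zero, compute all candidates from the resulting matrix, and double them. On the first fold, output the doubled candidate that is closest there to $A$ in squared error. Repeat with the folds exchanged. Let $\hat\theta$ be the resulting symmetric matrix with zero diagonal. It is computed in time $n^{O(t)}$ and does not use $V$.

\section{Analysis of the estimators on matrices with short tours}

In this section $\theta^*$ is fixed, and expectations are over $A$ and the randomness of the algorithm.

\begin{assumption}\label{as:tour}
For some $V\ge1$ and $\eta\ge0$, there is a symmetric matrix $\Phi$ with $\Len(\Phi)\le Vn$ and $\|\theta^*-\Phi\|^2\le\eta n^2$.
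\end{assumption}

For $f_0\in\cF(V)$ with $V\ge1$, this holds with $\eta=0$ and $3V$ in place of $V$. It also covers Assumption 2 of \citet{pc}, imposed on all $n$ nodes. Indeed, by Bernstein's inequality and a union bound, with probability tending to one all pairs satisfy
\[
\|\theta^*_i-\theta^*_j\|_1\le2n\|f_0(\xi_i,\cdot)-f_0(\xi_j,\cdot)\|_{L^1}+C\log n .
\]
Their condition therefore gives $V=O_\P(n^{1-\alpha}\log n)$.

\begin{theorem}\label{thm:upper}
Under Assumption \ref{as:tour},
\begin{align}
\frac1{n^2}\E\|\hat\theta^{\rm tile}_s-\theta^*\|^2&\le C\log n\,\Big(\eta+\frac Vn+\frac1s\Big),&&2\le s\le n,\label{eq:tile}\\
\frac1{n^2}\E\|\hat\theta^{\rm seg}_s-\theta^*\|^2&\le(C\log n)^{1+\frac{\log n}{\log s}}\Big(\eta+\frac{V\sqrt s}n+\frac1{\sqrt{ns}}\Big),&&2\le s\le\sqrt n.\label{eq:seg}
\end{align}
Let $t_n=\exp\sqrt{\log n\,\log\log n}=n^{o(1)}$. For $t_n\le t\le n$, the estimator of Section \ref{sec:cv} satisfies
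\begin{equation}\label{eq:main}
\frac1{n^2}\E\|\hat\theta-\theta^*\|^2\le t_n^{\,C}\,\big(\eta+r_n(V,t)\big).
\end{equation}
\end{theorem}

The last two terms of \eqref{eq:seg} balance at $s=\sqrt n/V$, where both equal $\sqrt V/n^{3/4}$. Tiles improve on this value only when $s$ exceeds $n^{3/4}/\sqrt V$. The plateau is the interval between these two lengths.

\section{Analysis of bounded-width estimators on BV functions}

We now show that the plateau is shared by a large class of estimators. Identify a graph $H$ on $[n]$ with its edge set, and put $A^H=\prod_{\{i,j\}\in H}A_{ij}$. Say that $H$ has \emph{width} at most $t$ if its nodes can be visited in an order such that, at every moment, at most $t$ visited nodes have an unvisited neighbor. This parameter equals the pathwidth \citep{kin}.

\begin{assumption}\label{as:width}
The estimator $\tilde\theta$ has width at most $t$: each entry is a linear combination of monomials $A^H$, where $H$ has width at most $t$.
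\end{assumption}

The coefficients are arbitrary. The class contains all linear combinations of the following statistics:
\begin{itemize}
\item polynomials of degree at most $t$;
\item arbitrary functions of $t$ full rows of $A$, such as the cost \eqref{eq:cost} for $X=A$ and $s\le t$;
\item products, along a tour of any length, of arbitrary functions of the subgraphs induced by $t+1$ consecutive nodes.
\end{itemize}

\begin{theorem}\label{thm:lower}
Let $1\le V\le n$ and $1\le t\le n$. Every estimator has risk at least $cV/n$ at some $f_0\in\cF(V)$. Under Assumption \ref{as:width},
\[
\sup_{f_0\in\cF(V)}R(\tilde\theta,f_0)\ \ge\ c\,\Big(\frac Vn+\frac1{\sqrt{nt}}+\min\Big\{\frac1t,\ \frac{\sqrt V}{n^{3/4}\sqrt{\log n}}\Big\}\Big)\ \ge\ \frac{c\,r_n(V,t)}{\sqrt{\log n}}.
\]
\end{theorem}

The graphon behind the plateau has many small groups, which interact along the edges of a sparse random graph. Sparsity keeps the variation below $V$. Randomness ensures that no small set of nodes carries much signal.

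The class in Assumption \ref{as:width} can itself attain the last part of the curve when $V$ is bounded. For $t$ a power of two, split the nodes into groups of size $t/2$, and apply $\hat\theta^{\rm tile}_t$ to the subgraph on each union of two groups. This estimator has width at most $t$, and by \eqref{eq:tile} its risk is $O(V\log t/t)$.

\section{Conclusion}

Theorems \ref{thm:upper} and \ref{thm:lower} give the same exponent for every level of variation and every budget $t=n^\tau$. They also give a meaning to the boundary $\alpha=1/2$ at which the analysis of \citet{pc} stops. Up to that boundary, the exponent of the best ordering is attained in time $\exp(n^{o(1)})$. Beyond it, a polynomial estimator needs width $n^{\alpha-o(1)}$ to attain that exponent.

Our upper bound measures running time, while our lower bound measures width. Reading the second as a bound on time relies on the usual correspondence between degree $t$ and time $n^{\tilde O(t)}$ \citep{hopkins}, which is conjectural and fails for some problems \citep{bhjk}. The lower bound concerns $\cF(V)$, and we do not claim it for piecewise H\"older classes. Finally, the estimators are meant to locate a limit and are too slow for large networks, so we report no experiments.

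\appendix

\section{Proofs}

Put $W=A-\theta^*$ and $\varepsilon=(W_{ij})_{i<j}$. Given $\theta^*$, the coordinates of $\varepsilon$ are independent, centered and bounded by one.

\subsection{Important lemmas}

We use three standard inequalities. The first two are in \citet{blm} and the third is in \citet{rv}.

\begin{theorem}\label{thm:conc}
For $x\ge1$, each of the following holds with probability at least $1-2e^{-x}$.
\begin{enumerate}
\item[(i)] {\rm(Hoeffding)} For a fixed vector $a$, $|\langle a,\varepsilon\rangle|\le C\|a\|\sqrt x$.
\item[(ii)] {\rm(Talagrand)} For a fixed convex $1$-Lipschitz function $\phi$, $\phi(\varepsilon)\le\operatorname{median}\phi(\varepsilon)+C\sqrt x$.
\item[(iii)] {\rm(Hanson--Wright)} For a fixed matrix $B$,
$|\varepsilon^\top B\varepsilon-\E\,\varepsilon^\top B\varepsilon|\le C(\|B\|_F\sqrt x+\|B\|_{\rm op}\,x)$.
\end{enumerate}
\end{theorem}

The next lemma shows that the value of a penalized fit, after subtracting the energy of the noise, controls the error of the fit.

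\begin{lemma}\label{lem:cost}
Let $\Omega$ be a seminorm on a Euclidean space, and put
\[
K(y)=\min_u\{\|y-u\|^2+\Omega(u)\},\qquad\mathcal B=\{b:\ |\langle b,u\rangle|\le\Omega(u)/16\text{ for all }u\}.
\]
Let $\zeta$ be the image of $\varepsilon$ under a fixed linear map of norm at most $\sqrt2$, and suppose that $\operatorname{dist}(\zeta,\mathcal B)\le3$ with probability at least $1/2$. Fix $g$, let $\hat u$ attain $K(g+\zeta)$, and put $\ell=\|g-\hat u\|^2+\Omega(\hat u)$. For $x\ge1$, with probability at least $1-4e^{-x}$,
\[
\tfrac12\ell-Cx\ \le\ K(g+\zeta)-\|\zeta\|^2\ \le\ 2K(g)+Cx .
\]
\end{lemma}

\begin{proof}
Let $u^*$ attain $K(g)$. The distance from $\zeta$ to $\mathcal B$ is a convex $\sqrt2$-Lipschitz function of $\varepsilon$. By parts (i) and (ii) of Theorem \ref{thm:conc}, with the stated probability and $\rho=C\sqrt x$,
\[
|\langle\zeta,g-u^*\rangle|\le\rho\|g-u^*\|,\qquad|\langle\zeta,u\rangle|\le\Omega(u)/16+\rho\|u\|\quad\text{for all }u .
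\]
Using $u^*$ in the minimum gives $K(g+\zeta)-\|\zeta\|^2\le K(g)+2\rho\sqrt{K(g)}\le2K(g)+\rho^2$.

For the other bound, $K(g+\zeta)-\|\zeta\|^2=\ell+2\langle\zeta,g-\hat u\rangle$. Since $K(g)\le\ell$, we have $\|g-u^*\|\le\sqrt\ell$, $\|u^*-\hat u\|\le2\sqrt\ell$ and $\Omega(u^*-\hat u)\le2\ell$. Hence
\[
2|\langle\zeta,g-\hat u\rangle|\le2|\langle\zeta,g-u^*\rangle|+2|\langle\zeta,u^*-\hat u\rangle|\le6\rho\sqrt\ell+\ell/4\le\ell/2+36\rho^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

Truncating $\Phi$ to $[0,1]$ preserves Assumption \ref{as:tour}. Padding with isolated nodes then increases $\Len(\Phi)$ by at most $n$ and at most doubles $n$, so it only affects constants. Because both estimators are truncated, an event of probability $1/n$ adds at most $n$ to their expected squared error.

\begin{lemma}
Inequality \eqref{eq:tile} holds.
\end{lemma}

\begin{proof}
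Let $D$ be the incidence matrix of the $s\times s$ grid, so that $\|DB\|_1=\tv(B)+\tv(B^\top)$. Proposition 4 of \citet{hr} states that the columns of the pseudoinverse $D^\dagger$ have norm at most $C\sqrt{\log s}$.

Fix a tile and let $\zeta=W_{S,T}$. By Chebyshev's inequality, its projection $\bar\zeta$ on the constants has norm at most $3$ with probability at least $3/4$. Moreover $\langle\zeta-\bar\zeta,B\rangle=\langle(D^\dagger)^\top\zeta,DB\rangle$. By Hoeffding's inequality and a union bound, $\|(D^\dagger)^\top\zeta\|_\infty\le C\log n$ with probability at least $3/4$. For large $C_0$, Lemma \ref{lem:cost} therefore applies with $g=\theta^*_{S,T}$ and $\Omega(B)=C_0\log n\,\|DB\|_1$.

There are at most $n^{2s}$ tiles. With probability at least $1-1/n$, all of them satisfy
\[
\tfrac12\|\hat B^{S,T}-\theta^*_{S,T}\|^2-Cs\log n\le\hat c(S,T)-\|W_{S,T}\|^2\le2K(\theta^*_{S,T})+Cs\log n .
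\]
Any weights satisfying \eqref{eq:cover} have $\sum w_{S,T}=n^2/s^2$ and $\sum w_{S,T}\|W_{S,T}\|^2=\|W\|^2$. Cut a shortest tour of $\Phi$ into $n/s$ consecutive segments, and let $w^*$ give weight one to every pair of them. By Jensen's inequality and the optimality of $w$,
\begin{align*}
\|\hat\theta^{\rm tile}_s-\theta^*\|^2&\le\sum w_{S,T}\|\hat B^{S,T}-\theta^*_{S,T}\|^2\le4\sum w^*_{S,T}K(\theta^*_{S,T})+\frac{Cn^2\log n}s\\
&\le4\|\theta^*-\Phi\|^2+8C_0\log n\,\Len(\Phi)+\frac{Cn^2\log n}s .\qedhere
\end{align*}
\end{proof}

We turn to the segment estimator, with $s\le\sqrt n$. Put $\Delta=n^{3/2}\sqrt{(\log n)/s}$, so that $n\log n\le\Delta$.

At depth $j$ of the recursion, the input is $X=Q^\top AQ$. The columns of $Q$ are the normalized indicators of a partition of $[n]$ into $N=n/s^j$ equal cells. Write $X=\Theta+Z$, where $\Theta=Q^\top\theta^*Q$ and $Z=Q^\top WQ$. For a segment $S$ of $[N]$, define
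\begin{gather*}
c^*(S)=\min_F\ \|J\Theta_S-F\|^2+\lambda\tv(F),\qquad
\ell(S)=\|J\Theta_S-\hat F_S\|^2+\lambda\tv(\hat F_S),\\
\tilde c(S)=\hat c(S)-\Big(1-\frac1s\Big)\sum_{i\in S}\|Z_i\|^2 .
\end{gather*}
The partition depends on the data, so we need a bound that holds for all partitions.

\begin{lemma}\label{lem:uniform}
With probability at least $1-1/n$, the following holds for every depth and every such $Q$. If $N\le s$, then $\|Z\|^2\le C\Delta$. If $N>s$, then every family $\mathcal S$ of disjoint segments of $[N]$ satisfies
\begin{equation}\label{eq:uniform}
\tfrac12\sum_{S\in\mathcal S}\ell(S)-C\Delta\ \le\ \sum_{S\in\mathcal S}\tilde c(S)\ \le\ 2\sum_{S\in\mathcal S}c^*(S)+C\Delta .
\end{equation}
\end{lemma}

\begin{proof}
Up to relabeling the cells, a pair $(Q,\mathcal S)$ is determined by a permutation of $[n]$, the depth and $|\mathcal S|$. There are at most $n^2\,n!$ pairs. It suffices to treat a fixed pair with failure probability $Ce^{-x}$, where $x=2n\log n$.

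The map $\varepsilon\mapsto Z$ has norm at most $\sqrt2$. If $N\le s$, then $\E\|Z\|^2\le2N^2\le2n$, and the claim follows from Theorem \ref{thm:conc}(ii).

Now let $N>s$. Take $g=(J\Theta_S)_{S\in\mathcal S}$, $\zeta=(JZ_S)_{S\in\mathcal S}$ and $\Omega(F)=\lambda\sum_S\tv(F_S)$. The columns of $JZ_S$ sum to zero, so summation by parts gives $|\langle\zeta,F\rangle|\le m\sum_S\tv(F_S)$. Here $m$ is the largest absolute partial sum along a column of some $JZ_S$. There are at most $n^2$ partial sums, and each is a linear form in $\varepsilon$ of norm at most $\sqrt{2s}$. For large $C_0$, Hoeffding's inequality gives $m\le\lambda/16$ with probability at least $1/2$. Lemma \ref{lem:cost} now gives \eqref{eq:uniform} with $\hat c(S)-\|JZ_S\|^2$ in place of $\tilde c(S)$.

The difference between these two quantities, summed over $\mathcal S$, is
\[
\frac1s\sum_{S\in\mathcal S}\ \sum_{i,i'\in S,\ i\ne i'}\langle Z_i,Z_{i'}\rangle .
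\]
It has mean zero, because $Z_{ih}$ and $Z_{i'h}$ depend on disjoint sets of coordinates of $\varepsilon$ when $i\ne i'$. As a quadratic form in $Z$, its matrix consists of $|\mathcal S|N$ diagonal blocks $(\mathbf 1\mathbf 1^\top-I_s)/s$. That matrix has operator norm at most $1$ and Frobenius norm at most $\sqrt{|\mathcal S|N}\le n/\sqrt s$. Passing from $Z$ to $\varepsilon$ at most doubles both norms. By Theorem \ref{thm:conc}(iii), the difference is at most $C(n\sqrt{x/s}+x)\le C\Delta$ in absolute value.
\end{proof}

For a square matrix $\Theta$, let
\[
\cK(\Theta)=\min_\Lambda\ \|\Theta-\Lambda\|^2+\lambda\Len(\Lambda),
\]
where $\Lambda$ need not be symmetric. The next lemma shows that one round has small error, and that the smaller network is again close to one with a short tour.

\begin{lemma}\label{lem:round}
Fix $A$ in the event of Lemma \ref{lem:uniform}, and fix $Q$ with $N>s$. Let $\mathcal L=\sum_S\ell(S)$, summed over the partition drawn in Section \ref{sec:segments}. Then, with the expectation taken over the draws,
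\[
\E\,\mathcal L\le C\log n\,\big(\cK(\Theta)+\Delta\big),\qquad\cK(U^\top\Theta U)\le2\cK(\Theta)+2\mathcal L .
\]
\end{lemma}

\begin{proof}
Let $\Lambda$ attain $\cK(\Theta)$, and fix a shortest tour of $\Lambda$.

Suppose that $|\mathcal R|=ms$ nodes remain. List them in the order of the tour, and cut the list into $m$ segments. Taking $F=J\Lambda_S$ and using the triangle inequality to skip the removed nodes, we see that these segments have $\sum c^*(S)\le\cK(\Theta)$. The uniform distribution on them is feasible.

The expectation of $\hat c-\tilde c$ is the same under every feasible distribution. The chosen distribution therefore also minimizes the expectation of $\tilde c$. By the upper bound in \eqref{eq:uniform}, the next segment drawn satisfies
\[
\E[\tilde c(S)\mid\mathcal R]\le\frac{2\cK(\Theta)+C\Delta}m .
\]
Sum over $m=1,\dots,N/s$, and apply the lower bound in \eqref{eq:uniform} to the drawn partition. This proves the first claim.

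For the second, let $\mu_S$ be the average of the rows of $\Theta_S$, and let $E_S=J\Theta_S-\hat F_S$. For every $i\in S$,
\[
\mu_S-(\Lambda_i-\hat F_i)=\Theta_i-\Lambda_i-E_i .
\]
Choose $i(S)\in S$ to minimize the norm of this vector, and put $\nu_S=\Lambda_{i(S)}-\hat F_{i(S)}$. Then
\[
s\|\mu_S-\nu_S\|^2\le2\|\Theta_S-\Lambda_S\|^2+2\|E_S\|^2 .
\]
The rows of $U^\top\Theta U$ are $\sqrt s\,\mu_SU$. Let $\Lambda'$ have rows $\sqrt s\,\nu_SU$. Since $U$ has orthonormal columns,
\[
\|U^\top\Theta U-\Lambda'\|^2\le2\|\Theta-\Lambda\|^2+2\sum_S\|E_S\|^2 .
\]
Every row vector $y$ satisfies $\sqrt s\,\|yU\|_1\le\|y\|_1$. Also $\|\hat F_{i(S)}\|_1\le\tv(\hat F_S)$, because the columns of $\hat F_S$ sum to zero. Ordering the segments by the positions of the nodes $i(S)$ on the tour gives
\[
\Len(\Lambda')\le\Len(\Lambda)+2\sum_S\tv(\hat F_S).
\]
The last two displays prove the second claim.
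\end{proof}

\paragraph{Proof of Theorem \ref{thm:upper}.}
We first prove \eqref{eq:seg}. Put $P=UU^\top$ and $F^*=(I-P)\Theta$, so that $F^*_S=J\Theta_S$. Since $\Theta$ is symmetric, $\Theta=P\Theta P+F^*+PF^{*\top}$. Subtract this from \eqref{eq:recursion}. The three differences are orthogonal, because $P\hat F=PF^*=0$. Hence
\[
\|\Psi(X)-\Theta\|^2\le\|\Psi(U^\top XU)-U^\top\Theta U\|^2+2\mathcal L .
\]
Let $\cK_j$ and $\mathcal L_j$ be the values at depth $j$. On the event of Lemma \ref{lem:uniform} we obtain $\|\Psi(A)-\theta^*\|^2\le C\Delta+2\sum_j\mathcal L_j$. By Lemma \ref{lem:round}, both $\E\mathcal L_j$ and $\E(\cK_{j+1}+\Delta)$ are at most $C\log n\ \E(\cK_j+\Delta)$, with expectations over the draws. There are at most $\log n/\log s$ rounds, and $\cK_0\le\eta n^2+\lambda Vn$. This gives \eqref{eq:seg}.

Next we analyze the selection step. With one fold set to zero, the data have independent Bernoulli entries with mean $\theta^*/2$. So \eqref{eq:tile} and \eqref{eq:seg} apply to the doubled candidates, up to a factor $4$.

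Condition on the folds and the candidates. The noise on the held-out fold remains independent and centered. Let $e_*$ be the smallest Euclidean error of a candidate on that fold, and let $e$ be the error of the selected one. The selection rule gives $e^2\le e_*^2+2m(e+e_*)$, where $m$ is the largest absolute value of at most $2\log_2n$ fixed unit linear forms in that noise. Thus $e\le e_*+2m$, and $\E m^2\le C\log n$ by Hoeffding's inequality. It follows that $\E\|\hat\theta-\theta^*\|^2$ is at most $C$ times the smallest expected squared error of a doubled candidate, plus $C\log n$.

In \eqref{eq:tile}, take the largest power of two $s\le t$. In \eqref{eq:seg}, take the largest power of two $s\le\max\{t_n,\min(t,\sqrt n/V)\}$. For this second choice $s\ge t_n/2$, so the leading factor is at most $t_n^{\,C}$. Moreover,
\[
\frac{V\sqrt s}n+\frac1{\sqrt{ns}}\le\frac{V\sqrt{t_n}}n+\frac{\sqrt2}{\sqrt{nt}}+\frac{3\sqrt V}{n^{3/4}} .
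\]
The smaller of the two bounds gives \eqref{eq:main}.\qed

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{lemma}\label{lem:minimax}
Every estimator has risk at least $cV/n$ at some $f_0\in\cF(V)$.
\end{lemma}

\begin{proof}
Split $[0,1]$ into $n$ equal cells. Group them into runs of $\lfloor V\rfloor$ consecutive cells, the last run possibly shorter. For cells $a,b$ in the same run, let $f_0$ equal $1/4$ or $3/4$ on $a\times b$ and $b\times a$, by independent fair coins. Elsewhere let $f_0=1/2$. Then $f_0\in\cF(V)$.

With probability at least $cV/n$, the points $\xi_i$ and $\xi_j$ lie in one run and no other node lies in their cells. On that event, even given $\xi$, the only observation that depends on their coin is $A_{ij}$. The posterior variance of $\theta^*_{ij}$ is then $3/64$. Summing over pairs bounds the Bayes risk from below.
\end{proof}

The remaining bounds use \emph{signed block graphons}. Let $M$ be a symmetric $2k\times2k$ matrix of zeros and ones, and let $0<\delta\le1$. Split $[0,1]$ into $2k$ equal intervals and halve each of them. Then $\xi_i$ determines a uniform label $z_i\in[2k]$ and an independent uniform sign $\sigma_i$. Define the graphon by
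\begin{equation}\label{eq:signed}
\theta^*_{ij}=\frac{1+x_{ij}}2,\qquad x_{ij}=\delta\,\sigma_i\sigma_jM_{z_iz_j}.
\end{equation}
If each row of $M$ has at most $d$ ones, this graphon lies in $\cF(2\delta d)$. Let $G$ be the graph of pairs $\{i,j\}$ with $M_{z_iz_j}=1$.

Index vectors by pairs $e=\{i,j\}$, and put $Y_e=2A_e-1$ and $g_e=2\tilde\theta_{ij}-1$ for $i<j$. Then $\|\tilde\theta-\theta^*\|^2\ge\|g-x\|^2/4$. Width does not increase on passing to a subgraph, so each $g_e$ is a combination of monomials $Y^H$ of width at most $t$. These monomials are orthonormal under the law with $x=0$, whose expectation we write as $\E_0$. Set $\kappa=e^{-28}/32$.

\begin{lemma}\label{lem:corr}
Consider \eqref{eq:signed} on at most $n$ nodes, with i.i.d.\ labels of any law. Put $\bar p=\P(M_{z_1z_2}=1)$. Suppose that $n\delta^2q^2\le\kappa$ and that:
\begin{enumerate}
\item[(a)] $\P(M_{az_1}=1)\le q$ for every label $a$ in the support of that law;
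\item[(b)] for $h\ge3$, a fixed cycle of length $h$ lies in $G$ with probability at most $q^h$;
\item[(c)] on an event $\cG$ determined by the labels, any $u\le2t+2$ nodes span at most $13u/\delta^2$ edges of $G$.
\end{enumerate}
Then every $g$ of width at most $t$ satisfies
\[
\E[1_\cG\langle g,x\rangle]\le C\,(1+n\delta^2\bar p)\,\big(\E_0\|g\|^2\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Given the labels and signs, $Y^H$ has mean $x^H$. Expand $g$ in monomials and apply the Cauchy--Schwarz inequality. It then suffices to show that
\[
\Gamma:=\sum_e\ \sum_{H\text{ of width}\,\le t}\big(\E[1_\cG\,x_ex^H]\big)^2\le C(1+n^2\delta^4\bar p^{\,2}).
\]
Averaging over the signs kills a term unless all degrees in $H'=H\triangle\{e\}$ are even. The graph $H'$ has width at most $t+1$. A surviving term equals $\delta^{2|H'|}\P(\cG,H'\subset G)^2$ if $e\in H'$. Otherwise it equals $\delta^{2|H'|+4}\P(\cG,H'\cup\{e\}\subset G)^2$. Let $G_2$ be the intersection of $G$ with an independent copy. Then
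\begin{equation}\label{eq:gamma}
\Gamma\le\E\Big[1_\cG\sum_{H'\subset G_2}\delta^{2|H'|}\big(|H'|+\delta^4|G_2|\big)\Big],
\end{equation}
where $H'$ ranges over graphs with even degrees and width at most $t+1$. The empty graph contributes at most $n^2\delta^4\bar p^{\,2}$. To each $H'$ with $v\ge3$ non-isolated nodes we now attach a layout and a skeleton.

\emph{Layouts.} Put $w=\min(t+1,v)$. List the $v$ nodes in an order that witnesses the width. Cut the list into blocks $B_1,\dots,B_m$ of size $w$, the last possibly smaller. The $j$th \emph{bag} consists of $B_j$ and the earlier nodes with a neighbor in $B_j\cup\dots\cup B_m$. There are at most $w$ such earlier nodes, and they lie in the previous bag. Every edge of $H'$ lies inside a bag. Each bag has at most $2w$ nodes, and their sizes sum to at most $2v$.

The \emph{layout} is the sequence of blocks and bags, regarded as sets. Since $w^b/b!\le e^w$ and $mw\le2v$, the number of block sequences is at most
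\[
\frac{n^v}{\prod_j|B_j|!}\le\Big(\frac{e^2n}w\Big)^v .
\]
Given the blocks, there are at most $2^{2w(m-1)}\le4^v$ choices of bags.

\emph{Skeletons.} Every component of $H'$ contains a cycle. Choose a spanning tree and one further edge in each component. Their union $H_0$ is the \emph{skeleton}. It has $v$ edges and can be oriented so that each node has one outgoing edge.

Fix a layout, and let $d_i$ be the number of nodes that share a bag with $i$. Then $\sum_id_i\le4wv$, so there are at most $\prod_id_i\le(4w)^v$ skeletons. The powers of $w$ cancel, and there are at most $(16e^2n)^v$ pairs of a layout and a skeleton.

\emph{Summation.} Fix such a pair. On $\cG$, condition (c) shows that the bags contain at most $26v/\delta^2$ edges of $G$. The graphs $H'\subset G_2$ attached to the pair therefore satisfy
\[
\sum_{H'}\delta^{2|H'|}\le1_{\{H_0\subset G_2\}}\,\delta^{2v}(1+\delta^2)^{26v/\delta^2}\le1_{\{H_0\subset G_2\}}\,\delta^{2v}e^{26v}.
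\]
We may now drop $1_\cG$. Removing leaves by (a), and then applying (b) to the disjoint cycles that remain, gives $\P(H_0\subset G)\le q^v$. Separating the pairs with two, one or no endpoints in $H_0$ gives
\[
\E\big[1_{\{H_0\subset G_2\}}|G_2|\big]\le q^{2v}\,(v^2+vnq^2+n^2\bar p^{\,2}).
\]
Also $|H'|\le v^2$, $\delta\le1$ and $n\delta^2q^2\le1$. The nonempty graphs thus contribute to \eqref{eq:gamma} at most
\[
\sum_{v\ge3}\big(16e^{28}n\delta^2q^2\big)^v\,(3v^2+n^2\delta^4\bar p^{\,2})\le\sum_{v\ge3}2^{-v}(3v^2+n^2\delta^4\bar p^{\,2}).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:first}
Under Assumption \ref{as:width}, the risk is at least $c/\sqrt{nt}$ at some $f_0\in\cF(1)$.
\end{lemma}

\begin{proof}
Put $\delta^2=1/(2t+2)$ and $k=\lceil\sqrt{n\delta^2/\kappa}\,\rceil\asymp\sqrt{n/t}$. Let $M_{aa}=1$ for $a\le k$, with all other entries zero. Call the resulting graphon $f$, and let $f^a$ be obtained by changing $M_{aa}$ to zero. All these graphons lie in $\cF(1)$. Under $f$, write $x=\sum_{a\le k}x^a$, where $x^a$ is supported on the pairs with both labels equal to $a$. Put
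\[
m=\E_f\|x\|^2=\binom n2\frac{\delta^2}{4k}\asymp nk .
\]

Fix $a\le k$. Condition on the set of nodes with labels in $[k]\setminus\{a\}$, and on all entries of $A$ that involve those nodes. This information has the same law under $f$ and $f^a$. The other nodes have independent signs and i.i.d.\ labels, uniform on $\{a,k+1,\dots,2k\}$. The entries among them follow \eqref{eq:signed} under $f$ and are fair coins under $f^a$. As a function of these entries, $g$ still has width at most $t$.

Conditions (a) and (b) hold with $q=1/(k+1)$ and $\bar p=q^2$. Condition (c) always holds, since $u^2\le u/\delta^2$ for $u\le2t+2$. Lemma \ref{lem:corr} and Jensen's inequality give
\[
\E_f\langle g,x^a\rangle\le C\big(\E_{f^a}\|g\|^2\big)^{1/2}.
\]

Suppose that $\E\|g-x\|^2\le m/2$ under $f$ and under every $f^a$. Then $\E_{f^a}\|g\|^2\le3m$ and $\E_f\langle g,x\rangle\ge m/4$. Summing over $a$ gives $m\le Ck^2$, and hence $n\le Ck\le C\sqrt n$. This is false for large $n$. So one of these graphons has risk at least $m/(8n^2)\asymp1/\sqrt{nt}$.
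\end{proof}

\begin{lemma}\label{lem:plateau}
Under Assumption \ref{as:width}, the risk is at least $c\rho$ at some $f_0\in\cF(V)$, where
\[
\rho=\Big(\frac\kappa{64}\Big)^{1/4}\min\Big\{\frac1t,\ \frac{\sqrt V}{n^{3/4}\sqrt{\log n}}\Big\}.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:minimax} we may assume that $\rho\ge24V/n$. Set
\[
\delta=\frac V{8n\rho\log n},\qquad p=\frac\rho{\delta^2},\qquad k=\lceil n\delta^2\log n\rceil,\qquad q=\sqrt{\frac\kappa{n\delta^2}}.
\]
Then $\delta\le1/(192\log n)$ and
\[
n\rho p=n\delta^2p^2=\frac{64n^3\rho^4\log^2n}{V^2}\le\kappa .
\]
Hence $p\le\min(q,1)$ and $n\delta^2=n\rho/p\ge24$. It follows that
\[
k\le2n\delta^2\log n,\qquad24\log n\le kp\le2n\rho\log n,\qquad n/k\ge100\log n .
\]

\emph{Choice of $M$.} Take a bipartite graph with $k$ labels on each side, including each edge independently with probability $p$. With positive probability its adjacency matrix $M$ has the following properties.
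\begin{enumerate}
\item[(i)] All degrees lie in $[kp/2,\,2kp]$.
\item[(ii)] Any $h$ labels span at most $2ph^2+3h\log n$ edges.
\item[(iii)] $\tr M^4\le8k^4p^4+16k^3p^2$.
\end{enumerate}
Indeed, (i) fails with probability $o(1)$ by the Chernoff bound. A fixed set of $h$ labels violates (ii) with probability at most $\exp\{(e-1)ph^2-2ph^2-3h\log n\}\le n^{-3h}$, and there are at most $n^h$ such sets. For (iii), the closed walks of length four with distinct labels number at most $8k^4p^4$ with probability at least $3/4$, by Markov's inequality. Under (i), the other closed walks of length four number at most $2(2k)(2kp)^2$.

Fix such an $M$, and let $f$ be the graphon \eqref{eq:signed}. Its sections have variation at most $4\delta kp\le V$, and $p/4\le\bar p\le p$.

\emph{Conditions (a) and (b).} Condition (a) follows from (i) and $p\le q$. The graph $G$ is bipartite, so it has no triangles. For $h\ge4$, (i) gives $\|M\|_{\rm op}\le2kp$. A fixed cycle of length $h$ therefore has probability
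\[
\frac{\tr M^h}{(2k)^h}\le p^{h-4}\Big(\frac{p^4}2+\frac{p^2}k\Big)\le q^h ,
\]
where we used $1/k\le q^2/(\kappa\log n)\le q^2/2$ for large $n$.

\emph{Condition (c).} Let $\cG$ be the event that each label is carried by at most $b=n/k$ nodes. This is twice the mean, so $\P(\cG)\ge1-n^{-2}$ by the Chernoff bound. On $\cG$, take any $u$ nodes. Suppose that $u_a$ of them have label $a$, and that they span $y$ edges of $G$.

Keep each label $a$ independently with probability $u_a/b$. The kept labels span $y/b^2$ edges of $M$ on average. Their number $h$ has $\E h=u/b$ and $\E h^2\le u^2/b^2+u/b$. Averaging (ii) gives
\[
y\le2pu^2+5ub\log n .
\]
We have $\delta^2b\log n\le1$ and $\rho t\le1$. For $u\le2t+2\le4t$, it follows that $\delta^2y\le(8\rho t+5)u\le13u$.

\emph{Conclusion.} Put $m=\E_f[1_\cG\|x\|^2]$. Since $p\ge\rho\ge24/n$,
\[
m\ge\binom n2\delta^2\Big(\frac p4-\frac1{n^2}\Big)\ge cn^2\rho .
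\]
Suppose that $\E\|g-x\|^2\le m/2$ both under $f$ and under the constant graphon $1/2$. Then $\E_f[1_\cG\langle g,x\rangle]\ge m/4$ and $\E_0\|g\|^2\le m/2$. Lemma \ref{lem:corr} gives $m\le C(1+n\rho)^2\le Cn^2\rho^2$, and hence $\rho\ge c$. But $\rho\le n^{-1/4}$, a contradiction for large $n$. So one of the two graphons has risk at least $m/(8n^2)\ge c\rho$.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:lower}.}
The claim for arbitrary estimators is Lemma \ref{lem:minimax}. Combining it with Lemmas \ref{lem:first} and \ref{lem:plateau} gives the first displayed inequality. The second follows from $\min\{a,b+b'\}\le b+\min\{a,b'\}$ for nonnegative numbers.\qed

\end{document}
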